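# ROSP: Overlapped Distributed Training with Optimal Round Complexity under Sample-Dependent Worker Speeds

Claude

*Autonomous unpublished manuscript*

***Abstract*—When computation overlaps communication, each worker evaluates as many stochastic gradients as time permits. Wang et al. proved that their overlapped method LOSP attains the non-convex rate $4\sqrt{L\Delta\sigma^2/(PKN)}$ with $P$ workers, $N$ rounds and $K$ local updates on average. Their analysis, like later optimal ones, needs the numbers of local updates to be independent of the samples. We show that without this independence LOSP can fail to converge. We then propose ROSP, which replicates unfinished samples across workers and improves the guarantee in three respects. First, it keeps linear speedup even if an adversary who knows every sample chooses the numbers of local updates. Second, its leading constant is $1.3$, below the constant $\sqrt2$ of SGD with the best fixed step size. Third, the number of rounds needed for linear speedup is nearly linear in $P$ instead of cubic. For zero-respecting algorithms, we determine the minimax number of rounds in this model up to universal constants, and we prove that replication is necessary.**

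***Index Terms*—Overlapped Communication, Parameter Server, Stragglers, Non-Convex Optimization, Minimax Complexity**

## I. Introduction

Large models are trained on many workers, and exchanging gradients can take as long as computing them. Overlapped methods let the workers continue while messages are in transit. The number of gradients that a worker completes in a round is then set by the clock.

Wang et al. [1] analyze such a method, LOSP. Consider an $L$-smooth objective $F$ with initial gap $\Delta$ and gradient variance $\sigma^2$. Their main theorem and its corollary give

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(\omega_t)\|^2\le4\sqrt{\frac{L\Delta\sigma^2}{PKN}}. \tag{1}$$

For $K\ge2$, this requires $N$ to be at least of order $P^3KL\Delta/\sigma^2$. The threshold also grows with the variance and the maximum of the local update counts.

The proof treats these counts as fixed numbers. Yet the time needed for a gradient may depend on the sample, as it does for sequences of different lengths. The gradients that meet a deadline then form a biased selection. Later optimal methods also rely on independence, and Tyurin [2] asks what the optimal complexity is when computation speeds are correlated with the gradient noise.

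We answer this question for the round-based model of [1], assuming only a lower bound on the total throughput. Our contributions are as follows.

- We design Replicated Overlap Synchronization Parallel (*ROSP*). It has linear speedup under every schedule, with no bound on the variance or maximum of the counts. The factor $P^3K$ in the threshold becomes $\ell^2PK$, where $\ell\le1+\ln P/\ln(1+K)+\log^*P$.
- We reduce the leading constant to $1.3$. The best previous constant known to us is $\sqrt2$, even for a single worker.
- We prove matching upper and lower bounds on the number of rounds. Both the logarithm and the iterated logarithm in $\ell$ are unavoidable.
- We prove that an algorithm offering each sample to at most $\rho$ workers has worst-case speedup $O(\rho)$.

The lower bounds are for zero-respecting algorithms. Section II reviews earlier work, and Section III defines the model. Sections IV and V present the method and its guarantees. Section VI compares it with LOSP and SGD, and Section VII concludes.

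## II. Related Work

For sequential SGD, Ghadimi and Lan [3] obtain the leading term $\sqrt{2L\Delta\sigma^2/n}$ from $n$ samples. Arjevani et al. [4] prove that this order is optimal, using a chain function of Carmon et al. [5]. Drori and Shamir [6] give lower bounds for SGD with explicit constants. Our smaller constant comes from using the Moreau envelope as a potential, a technique due to Davis and Drusvyatskiy [7].

When speeds are independent of the samples, the optimal order is largely understood. Tyurin and Richtárik [8] determine it up to a factor $\log P$ for zero-respecting methods. Tyurin and Sivtsov [9] and Fradin et al. [10] give local methods that match mini-batch SGD, whose threshold is of order $PK$. Recent overlapped methods with prescribed numbers of local steps include LOSCAR-SGD [11] and LACCO [12].

Dependence between samples and timing has received less attention. Leblond et al. [13] point out that it can invalidate unbiasedness arguments. Alistarh et al. [14] analyze shared-memory SGD against an adaptive scheduler for strongly convex objectives, with bounds that depend on the maximum delay.

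Our replication scheme draws on the Write-All and Do-All problems of distributed computing [15], [16]. In particular, Anderson and Woll [17] use probabilistically chosen task orders against an adversarial scheduler. Iterated logarithms arise in a related way in parallel load balancing [18]. Gradient coding [19] recovers an exact batch gradient by replicating every sample in advance, whereas ROSP duplicates only a small fraction of a large batch. Lower bounds for completing a fixed set of tasks do not directly apply to optimization, because an optimizer may discard samples and draw new ones.

## III. Problem Definition and Preliminaries

Table I collects the notation.

TABLE I. MAIN SYMBOLS

| Symbol | Definition |
|---|---|
| $P$, $N$ | Numbers of workers and rounds |
| $K_t^i$ | Gradients completed by worker $i$ in round $t$ |
| $K$, $S=PK$ | Guaranteed average and total count per round |
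| $L$, $\sigma^2$, $\Delta$ | Bounds on smoothness, variance and initial gap |
| $\epsilon$ | Target for the expected squared gradient norm |
| $\log^*x$ | Number of applications of $\log_2$ that bring $x$ to at most $1$ |
| $c$, $C$ | Positive universal constants, which may vary |

We seek $\hat\omega\in\mathbb R^d$ with $\mathbb E\|\nabla F(\hat\omega)\|^2\le\epsilon$. Let $\xi_1,\xi_2,\dots$ be i.i.d. samples. Given an index $a$, any worker can evaluate the stochastic gradient $g(\omega;\xi_a)$. A shared dataset and a common random seed provide this access.

At the start of round $t$, each worker fixes an ordered list of indices. A finite list is padded by repetition. Worker $i$ completes the first $K_t^i\ge0$ entries, each at a point that may depend on everything it has seen. A *scheduler* chooses the counts $K_t^i$. An unfinished entry may be listed again later. Because communication is overlapped, the results of round $t$ reach other workers at the start of round $t+2$.

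LOSP fits this model with fresh private indices. Worker $i$ takes $K_t^i$ SGD steps of size $\eta$ from the compensated point $\omega_{t-1}-\gamma\eta G_{t-1}^i$, and sums their gradients into $G_t^i$. The server sets

$$\omega_{t+1}=\omega_t-\frac\eta P\sum_{i=1}^PG_t^i. \tag{2}$$

An algorithm started at $\omega_1=0$ is *zero-respecting* [5] if every query, and the output, is supported on coordinates that were nonzero in some stochastic gradient available when it was chosen. The algorithm may be randomized. Both LOSP and ROSP have this property.

## IV. The Framework of Replicated Overlap Synchronization

### A. Overlap Synchronization with Replication

**Commitment.** ROSP fixes the indices of a batch in advance and counts each exactly once. The scheduler can then affect when a batch is finished, but not its value.

**Replication.** While many indices are unfinished, the workers receive almost disjoint lists. As the unfinished set shrinks, each index appears in more lists, so more workers must be delayed to keep it unfinished. Lemma 7 supplies the lists.

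**Overlap.** A batch is split into two halves, served in even and odd rounds respectively. The counts for one half travel while the other half is computed.

**Proximal correction.** Part of the gradient at an SGD iterate is caused by recent noise. With a fixed probability, ROSP therefore replaces its output by an approximate proximal point.

### B. Algorithm Description

Algorithm 1 uses $\delta=10^{-4}$, $\epsilon'=0.943\epsilon$ and

$$m=\Big\lceil\frac{2L\Delta}{\delta\epsilon'}\Big\rceil,\qquad b=\Big\lceil\frac{3\delta\sigma^2}{4\epsilon'}\Big\rceil,\qquad b'=\Big\lceil\frac{10^6\sigma^2}{\epsilon}\Big\rceil. \tag{3}$$

---

**Algorithm 1: ROSP**

*Procedure* $\mathrm{Batch}(\omega,b)$:

1. Split the next $b$ unused indices evenly into $\mathcal U_0$ and $\mathcal U_1$.
2. In round $t$, the workers process $\mathcal U_{t\bmod2}$ at $\omega$, using the lists of Lemma 7. They report their counts to the server, which broadcasts them.
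3. When the counts arrive, remove the completed indices. Each is *owned* by the lowest-numbered worker that completed it.
4. When both sets are empty, each worker sends the sum of its owned gradients. Return the total divided by $b$.

*Main routine*:

1. For $k=1,\dots,m$, set $\omega_{k+1}=\omega_k-\frac\delta L\,\mathrm{Batch}(\omega_k,b)$.
2. Draw $z_0$ uniformly from $\omega_1,\dots,\omega_m$.
3. For $r=0,\dots,6$, set $z_{r+1}=z_0-\frac1{3L}\mathrm{Batch}(z_r,b')$.
4. Output $\hat\omega=z_0$ with probability $9/17$, and $\hat\omega=z_7$ otherwise.

---

A worker uploads one integer per round and one vector per batch. It stores the individual gradients of a round until the counts of that round arrive. Evaluations made while waiting are ignored.

## V. Theoretical Analysis

### A. Assumptions for ROSP

The first assumption is that of [1].

**Assumption 1.** *The gradient of $F$ is $L$-Lipschitz, and $F(\omega_1)-\inf F\le\Delta$. For every $\omega$, $\mathbb Eg(\omega;\xi)=\nabla F(\omega)$ and $\mathbb E\|g(\omega;\xi)-\nabla F(\omega)\|^2\le\sigma^2$, where $\sigma>0$.*

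Of the conditions that [1] places on the counts, we keep only the throughput.

**Assumption 2.** *In every round, $\sum_iK_t^i\ge S=PK$, where $S$ is an integer and $K\ge1$. The scheduler is otherwise arbitrary. It may know all samples and all random choices of the algorithm.*

The cost of such a scheduler is described by the nondecreasing function

$$\Lambda(b)=\frac{\ln(1+\min\{b,S\})}{\ln(1+K)}+\Big(\log^*P-\log^*\frac Sb\Big)_+ .$$

Its maximum is

$$\ell=\frac{\ln(1+PK)}{\ln(1+K)}+\log^*P .$$

### B. Convergence Rate of ROSP

**Theorem 1.** *(Non-convex objective, arbitrary scheduler) Under Assumptions 1 and 2, for $0<\epsilon<2L\Delta$, ROSP satisfies $\mathbb E\|\nabla F(\hat\omega)\|^2\le\epsilon$. It always stops within*

$$1.69\,\frac{L\Delta\sigma^2}{PK\epsilon^2}+\frac C\epsilon\Big(\ell L\Delta+\frac{\sigma^2}{PK}\Big) \tag{4}$$

*rounds. If the counts are independent of the samples, batches can be formed without replication, and (4) holds with $\ell$ replaced by $1$.*

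*Proof:* See Appendix B. ∎

For a given number of rounds, this yields the following rate.

**Corollary 2.** *For every $N\ge1$, a suitable choice of $\epsilon$ gives, within $N$ rounds,*

$$\mathbb E\|\nabla F(\hat\omega)\|^2\le1.3\sqrt{\frac{L\Delta\sigma^2}{PKN}}+C\Big(\frac{\ell L\Delta}N+\frac{\sigma^2}{PKN}\Big). \tag{5}$$

*Without the proximal correction, and with suitable $m$ and $b$, the iterates satisfy the ergodic bound*

$$\frac1m\sum_{k=1}^m\mathbb E\|\nabla F(\omega_k)\|^2\le1.42\sqrt{\frac{L\Delta\sigma^2}{PKN}}+C\,\frac{\ell L\Delta}N. \tag{6}$$

*Proof:* See Appendix C. ∎

By (6), linear speedup holds once $N$ is of order $\ell^2PKL\Delta/\sigma^2$.

### C. Optimality

Let $N^\star(\epsilon)$ be the least number of rounds in which some zero-respecting algorithm guarantees $\mathbb E\|\nabla F(\hat\omega)\|^2\le\epsilon$ under Assumptions 1 and 2, in every dimension.

**Theorem 3.** *(Minimax round complexity) Let $K$ be an integer, $\epsilon\le10^{-6}L\Delta$ and $B=1+\sigma^2/\epsilon$. Up to universal constant factors,*

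$$N^\star(\epsilon)\asymp1+\frac{L\Delta}\epsilon\cdot\begin{cases}B/K,&B\le K,\\[2pt] B/(PK)+\Lambda(B),&B>K.\end{cases} \tag{7}$$

*Proof:* See Appendix D. ∎

For example, take $B=PK$ and let $P$ grow. With independent counts, $O(L\Delta/\epsilon)$ rounds suffice. With sample-dependent counts, the optimum is $\Theta(\log P)\cdot L\Delta/\epsilon$ if $K$ is constant, and $\Theta(\log^*P)\cdot L\Delta/\epsilon$ if $K=P$.

**Theorem 4.** *(Replication is necessary) Under the conditions of Theorem 3, suppose that a zero-respecting algorithm lists each index at no more than $\rho$ workers over its whole run. To guarantee accuracy $\epsilon$, it needs at least $cL\Delta\sigma^2/(\rho K\epsilon^2)$ rounds.*

*Proof:* See Appendix D. ∎

Thus methods with private samples, for which $\rho=1$, have no worst-case speedup in $P$. Both lower bounds use only counts in $\{0,K,2K\}$ with mean exactly $K$. They do use the possibility that a worker finishes nothing in a round.

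## VI. Performance Comparison

Our comparison is analytical. Table II gives the leading constants and the order of the threshold for linear speedup, in units of $L\Delta/\sigma^2$.

TABLE II. GUARANTEES OF DIFFERENT METHODS

| Method | Counts | Constant | Threshold |
|---|---|---|---|
| LOSP [1], $K\ge2$ | independent | $4$ | at least $P^3K$ |
| Mini-batch SGD [3] | independent | $\sqrt2$ | $PK$ |
| ROSP | independent | $1.3$ | $PK$ |
| ROSP | arbitrary | $1.3$ | $\ell^2PK$ |

*1) Impact of Sample-Dependent Counts:* A sharper analysis cannot extend (1) to our model, even when every worker reports in every round.

**Proposition 5.** *For every even $P$, there are an instance of Assumption 1 and a scheduler with counts in $\{1,2,3\}$, of mean $2$ and variance at most $1$, on which LOSP satisfies*

$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(\omega_t)\|^2\ge\frac12-o(1)\qquad(N\to\infty),$$

*uniformly in $\eta>0$ and $\gamma$.*

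*2) Impact of the Proximal Correction:* No fixed step size brings the iterates of SGD below the constant $\sqrt2$. The example is in the spirit of [6].

**Proposition 6.** *For every $n$ and every fixed step size, there is an instance of Assumption 1 on which the first $n$ iterates of sequential SGD all satisfy*

$$\|\nabla F(\omega_k)\|^2\ge\sqrt{2L\Delta\sigma^2/n}-\sigma^2/(2n).$$

Both propositions are proved in Appendix E.

## VII. Conclusion

Overlapped training can keep linear speedup when worker speeds depend on the samples, provided that unfinished samples are replicated. We determined the resulting round complexity for zero-respecting algorithms and lowered the leading constant below that of fixed-step SGD. We have not determined the optimal leading constant. The constants in the lower-order terms are large, and the lists are obtained by the probabilistic method.

## Appendix A. Proof of General Lemmas

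**Lemma 7.** *Let $U\ge1$ indices be unfinished. In each case below, there are lists with the stated effect for all counts satisfying Assumption 2.*

*(a) If $U\le K$, all indices are completed.*

*(b) If $U\ge4S/\delta^2$, at least $(1-\delta)S$ indices are completed.*

*(c) If $K\ge256$ and $K<U\le S/8$, at most $\theta U$ indices remain, where $\theta=\max\{K^{-1/2},e^{1-S/(2U)}\}$.*

*(d) Otherwise, at least $\min\{U,S\}/8$ indices are completed.*

*Proof.* It suffices to consider count vectors with sum exactly $S$. Their number is $\binom{S+P-1}{P-1}$, which is at most $4^S/2$ and at most $(e(1+K))^P$.

(a) Give every worker all $U$ indices. Some worker completes at least $K$ entries.

(b) Begin each list with $\lceil K/\delta^2\rceil$ private indices. This uses at most $U/2$ indices. Draw all later entries independently and uniformly from the other indices.

At most $\delta^2S$ workers pass their private prefix. Hence the number of possible sets of completed random positions is at most

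$$\sum_{s\le\delta^2S}\binom Ps\binom Ss\le(e/\delta^2)^{2\delta^2S}.$$

Fix such a set and expose its entries in order. Each repeats an earlier entry with conditional probability at most $2S/U\le\delta^2/2$. The probability of at least $k=\lceil\delta S\rceil$ repetitions is therefore at most

$$\binom Sk(\delta^2/2)^k\le(e\delta/2)^{\delta S}.$$

Since $2\delta\ln(e/\delta^2)<\ln(2/(e\delta))$, the union bound is below one.

(c) Draw all entries independently and uniformly. Put $x=S/U$ and $v=\lceil\theta U\rceil$. For fixed counts, a fixed set of $v$ indices is missed with probability at most $e^{-vx}$. There are at most $(e/\theta)^v\le e^{vx/2}$ such sets. Moreover, $vx\ge\theta S\ge P\sqrt K$. The union bound is thus at most

$$\big(e(1+K)e^{-\sqrt K/2}\big)^P<1.$$

So some lists always leave at most $v-1<\theta U$ indices.

(d) Draw all entries independently and uniformly from $U'=\min\{U,S\}$ of the indices. For fixed counts, all $S$ entries fall in a fixed set of size at most $U'/8$ with probability at most $8^{-S}$. There are at most $2^S$ such sets, so the union bound is at most $1/2$. □

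**Lemma 8.** *Under Assumption 2, $\mathrm{Batch}(\omega,b)$ returns the exact average of its $b$ stochastic gradients within*

$$\frac b{(1-\delta)S}+C(1+\Lambda(b))$$

*rounds.*

*Proof.* Each index has exactly one owner, so the average is exact. Each half is served every second round, when its previous counts are already known. Fix one half, of initial size $U_0\le\lceil b/2\rceil$, and count its turns by the cases of Lemma 7.

Case (a) occurs at most once. Case (b) occurs at most $U_0/((1-\delta)S)$ times.

In case (d) with $U>S/8$, at least $S/64$ indices are completed. This occurs at most $256/\delta^2$ times. Case (d) with $U\le S/8$ requires $K<256$ and multiplies $U$ by at most $7/8$. It occurs at most $1+8\ln\min\{b,S\}\le C(1+\Lambda(b))$ times.

Case (c) with $\theta=K^{-1/2}$ occurs at most $1+2\ln\min\{b,S\}/\ln K$ times. In the other turns of case (c), the quantity $y=S/(2U)\ge4$ increases to at least $ye^{y-1}\ge2^y$. This quantity never decreases, starts at or above $S/(2b)$, and is below $P$ whenever $U>K$. There are thus at most $(\log^*P-\log^*(S/b))_++C$ such turns.

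Doubling the number of turns and adding $O(1)$ rounds for the final exchange gives the claim. □

**Lemma 9.** *Let $\Phi(x)=\min_z\{F(z)+\frac{3L}2\|z-x\|^2\}$, with minimizer $y(x)$, and put $\pi(x)=\nabla F(y(x))$. Then $\inf F\le\Phi\le F$, and*

$$\Phi(x+h)\le\Phi(x)+\langle\pi(x),h\rangle+\tfrac{3L}8\|h\|^2, \tag{8}$$

$$\langle\pi(x),\nabla F(x)\rangle\ge\tfrac12\|\nabla F(x)\|^2+\tfrac49\|\pi(x)\|^2. \tag{9}$$

*Proof.* The minimized function is strongly convex, so $y=y(x)$ is unique, and $\pi=3L(x-y)$. The bounds on $\Phi$ are immediate. For (8), use the test point $y+\frac34h$ and add the relations

$$F(y+\tfrac34h)\le F(y)+\tfrac34\langle\pi,h\rangle+\tfrac{9L}{32}\|h\|^2,$$

$$\tfrac{3L}2\|x-y+\tfrac14h\|^2=\tfrac{3L}2\|x-y\|^2+\tfrac14\langle\pi,h\rangle+\tfrac{3L}{32}\|h\|^2.$$

For (9), square the inequality $\|\nabla F(x)-\pi\|\le L\|x-y\|=\|\pi\|/3$. □

## Appendix B. Proof of Theorem 1

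By Lemma 8, the iterates and the output do not depend on the scheduler. Each batch uses predetermined fresh indices. Given the earlier samples, a batch of size $b$ is therefore unbiased with variance at most $\sigma^2/b$.

Define

$$\phi(x)=\tfrac9{17}\|\nabla F(x)\|^2+\tfrac8{17}\|\pi(x)\|^2 .$$

The right side of (9) equals $\frac{17}{18}\phi(x)$, which is at least $\frac38\|\nabla F(x)\|^2$. With $\alpha=\delta/L$, inequalities (8) and (9) give

$$\begin{aligned}\mathbb E\Phi(\omega_{k+1})-\mathbb E\Phi(\omega_k)&\le-\frac{17\alpha}{18}\mathbb E\phi(\omega_k)+\frac{3\alpha\delta}8\Big(\mathbb E\|\nabla F(\omega_k)\|^2+\frac{\sigma^2}b\Big)\\&\le-\frac{17\alpha(1-\delta)}{18}\mathbb E\phi(\omega_k)+\frac{3\alpha\delta\sigma^2}{8b}.\end{aligned}$$

Sum over $k$, and use $\Phi(\omega_1)-\inf\Phi\le\Delta$ together with (3):

$$\mathbb E\phi(z_0)\le\frac{18}{17(1-\delta)}\Big(\frac{L\Delta}{\delta m}+\frac{3\delta\sigma^2}{8b}\Big)\le\frac{18\epsilon'}{17(1-\delta)}\le0.9986\,\epsilon. \tag{10}$$

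Next we bound the error of the correction. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, $y=y(z_0)$ and $\pi=\pi(z_0)$. Since $y=z_0-\pi/(3L)$,

$$L|z_{r+1}-y|_2\le\frac L3|z_r-y|_2+\frac{\sigma}{3\sqrt{b'}},\qquad L|z_0-y|_2=\frac{|\pi|_2}3 .$$

Hence $L|z_7-y|_2\le3^{-8}|\pi|_2+\sigma/(2\sqrt{b'})$.

If the algorithm used $y$ in place of $z_7$, the expected squared gradient norm of its output would be exactly $\mathbb E\phi(z_0)$. The two outputs differ only on an independent event of probability $8/17$, and $\frac8{17}|\pi|_2^2\le\mathbb E\phi(z_0)$. Minkowski's inequality and (10) give

$$|\nabla F(\hat\omega)|_2\le(1+3^{-8})\sqrt{0.9986\,\epsilon}+5\cdot10^{-4}\sqrt\epsilon<\sqrt\epsilon .$$

By Lemma 8, the number of rounds is at most

$$\frac{mb+7b'}{(1-\delta)S}+C\ell(m+7).$$

Because $\epsilon<2L\Delta$, we have $m+7\le CL\Delta/\epsilon$ and

$$mb+7b'\le\frac{3L\Delta\sigma^2}{2\epsilon'^2}+C\,\frac{L\Delta+\sigma^2}\epsilon .$$

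Since $1.5/(0.943^2(1-\delta))<1.69$, this proves (4).

If the counts are independent of the samples, condition on them. Form a batch by averaging all fresh private gradients completed at $\omega$ during $\lceil b/S\rceil$ rounds. This average is unbiased, has variance at most $\sigma^2/b$, and costs $b/S+O(1)$ rounds. The same proof then applies with $\ell=1$. □

## Appendix C. Proof of Corollary 2

The bound (4) has the form $A/\epsilon^2+A'/\epsilon$. This is at most $N$ for $\epsilon=\sqrt{A/N}+A'/N$, which gives (5). If this $\epsilon$ is at least $2L\Delta$, return $\omega_1$, since $\|\nabla F(\omega_1)\|^2\le2L\Delta$.

For (6), we use the standard descent bound [3]. SGD with step size $\alpha\le1/L$ and batch size $b$ satisfies

$$\frac1m\sum_{k=1}^m\mathbb E\|\nabla F(\omega_k)\|^2\le\frac1{1-\alpha L/2}\Big(\frac\Delta{\alpha m}+\frac{\alpha L\sigma^2}{2b}\Big). \tag{11}$$

Let $\epsilon<2L\Delta$ and $\epsilon''=(1-\delta)\epsilon$. Take $\alpha=\delta/L$, $m=\lceil2L\Delta/(\delta\epsilon'')\rceil$ and $b=\lceil\delta\sigma^2/\epsilon''\rceil$. Then (11) is at most $\epsilon$.

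Rounding increases $m$ by a factor of at most $1+\delta$. By Lemma 8, the number of rounds is therefore at most

$$2.01\,\frac{L\Delta\sigma^2}{S\epsilon^2}+C\,\frac{\ell L\Delta}\epsilon .$$

Choosing $\epsilon$ as above gives (6). □

## Appendix D. Proof of Theorems 3 and 4

### A. Upper Bound

Suppose $B>K$. In (11), take $\alpha=1/(4L)$, $b=\lfloor B\rfloor$ and $m=\lceil16L\Delta/\epsilon\rceil$, and output a uniformly random iterate. Its error is at most $\epsilon$. Since $\Lambda(B)\ge1$, Lemma 8 bounds the cost of each step by $C(B/S+\Lambda(B))$ rounds.

Suppose $B\le K$. Take $b=1$, $\alpha=1/(2LB)$ and $m=\lceil8BL\Delta/\epsilon\rceil$, so that (11) is again at most $\epsilon$. Draw the output index in advance. All workers attempt the same next $K$ local updates with the same samples. At least one finishes, and its iterate is shared two rounds later. This takes $O(1+m/K)$ rounds.

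### B. The Hard Instance

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. We use the following published fact ([5]; see [4, Lemma 2]). For every $T$ there is $f:\mathbb R^T\to\mathbb R$ such that:

- $f(0)-\inf f\le12T$, the gradient $\nabla f$ is $152$-Lipschitz, and $\|\nabla f(x)\|_\infty\le23$;
- $\operatorname{prog}(\nabla f(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla f(x)\|>1$ whenever $\operatorname{prog}(x)<T$.

Set

$$\kappa=\frac{152\sqrt{2\epsilon}}L,\qquad F(x)=\frac{L\kappa^2}{152}f(x/\kappa),\qquad T=\Big\lfloor\frac{L\Delta}{3648\epsilon}\Big\rfloor\ge48 .$$

Then $F$ is $L$-smooth with gap at most $\Delta$. Also $\|\nabla F(x)\|^2>2\epsilon$ whenever $\operatorname{prog}(x)<T$.

Let $\xi_a=(u_{a,1},u_{a,2},\dots)$ have independent uniform entries in $[0,1]$. We call $(u_{a,j})_{a\ge1}$ *column $j$*. Put $p=\min\{1,1058/B\}$.

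When $\operatorname{prog}(x)=j-1<T$, let $g(x;\xi_a)$ be $\nabla F(x)$ with coordinate $j$ multiplied by $\mathbf 1\{u_{a,j}\le p\}/p$. When $\operatorname{prog}(x)=T$, let it be $\nabla F(x)$. This is the masking construction of [4], with a separate mask for each coordinate. It is unbiased, and its variance is at most $1058\epsilon(1/p-1)\le\sigma^2$.

### C. The Scheduler

Call the first $2K$ entries of a list its *head*. In each round the scheduler marks at most $P/2$ workers and gives them count zero. By a fixed rule, it gives count $2K$ to $\lfloor P/2\rfloor$ unmarked workers. If $P$ is odd, it gives count $K$ to one more. All other counts are zero, so the total is $S$.

The scheduler works in phases and maintains a frontier $j$, initially zero. Condition on the algorithm's random choices. The following invariant holds at the start of each phase: all gradients seen so far are supported on the first $j$ coordinates, and the columns beyond $j$ are independent of the history.

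**Blocking rounds.** Call an index $a$ *revealing* if $u_{a,j+1}\le p$. For $r=1,\dots,R$, a rule proposes a marked set $\mathcal M_r$. The proposal *fails* if $|\mathcal M_r|>P/2$, if an unmarked head contains a revealing index, or if the rule declares failure.

If the proposal does not fail, the round is played, and coordinate $j+1$ of every returned gradient is zero. A failed proposal is not played and ends the blocking. Thus, until a failure, the lists are functions of the earlier marked sets and the history before the phase.

**Release round.** After the blocking, increase $j$ by one. Scan the head of worker $i$ with a pointer $k$ that starts at $j+1$ and advances whenever the current index $a$ has $u_{a,k}\le p$. Let $D_i$ be the number of advances.

By the zero-respecting property, worker $i$ can discover no coordinate beyond $j+D_i$. Each test in the scan is either fresh or repeats a failed test. Hence $\mathbb ED_i\le2Kp$, conditionally on the past.

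Let $w\ge1$ be the least integer with $|\{i:D_i\ge w\}|\le P/2$. Mark these workers, play the round, and increase $j$ by $w$. Minimality gives $w\le1+\frac2P\sum_iD_i$, so $\mathbb Ew\le1+4Kp$.

The value of $w$, the marked set and the returned gradients are determined by exposing the next $w$ columns. So $w$ is a stopping time for the columns, and the invariant is restored. A phase advances the frontier by at most $2+4Kp$ in conditional expectation.

Call $R$ *admissible* if $R=0$, or if $Kp\le1$ and some rule completes $R$ blocking rounds with conditional probability at least $1/2$ in every phase.

**Lemma 10.** *If $R$ is admissible, an algorithm with accuracy $\epsilon$ needs*

$$N\ge\frac{T(R+1)}{48(1+Kp)}. \tag{12}$$

*Proof.* Let $J$ be the number of phases begun in $N$ rounds. Complete the last phase with fresh private lists if necessary. Each phase lasts at most $R+1$ rounds, and its conditional expected length is at least $1+R/2$.

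The event $\{J\ge k\}$ is determined before phase $k$. Summing conditional expectations shows that $\mathbb EJ\le(N+R)/(1+R/2)$, and that the expected final frontier is at most $(2+4Kp)\mathbb EJ$.

Accuracy $\epsilon$ requires the frontier to reach $T$ with probability at least $1/2$. Therefore

$$\frac T2\le(2+4Kp)\,\frac{N+R}{1+R/2}.$$

For $R=0$ this implies (12). For $R\ge1$ we have $Kp\le1$, so $T/12\le2N/(R+1)+2$. Now (12) follows from $T\ge48$. □

### D. Three Blocking Rules

**Lemma 11.** *The following values are admissible.*

*(i) $R_1=\lfloor1/(8\rho Kp)\rfloor$, if each index is listed at no more than $\rho$ workers.*

*(ii) $R_2=\lfloor\ln(1/p)/(2\ln(16K))\rfloor$.*

*(iii) Some $R_3$ with $2R_3+6\ge\log^*P-\log^*(Sp)$.*

*Proof.* Write $R$ for the value under consideration. Only the case $R\ge1$ needs a rule, and in (i) and (ii) it implies $Kp\le1$. Write $u_a=u_{a,j+1}$. In a given round, let $n_a$ be the number of heads containing $a$, so that $\sum_an_a\le2S$.

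(i) Mark exactly the workers whose heads contain a revealing index. When an index first appears in a head during the phase, it is revealing with conditional probability $p$. The expected number of revealing indices met in $R$ rounds is thus at most $2SRp$. Each marks at most $\rho$ workers. By Markov's inequality, failure has probability at most $4\rho KRp\le1/2$.

(ii) Put $q=1/(16K)$, so that $p\le q^{2R}$. Call $a$ *heavy* in a round if $n_a>P/(16R)$, and *light* otherwise. There are at most $2R/q$ heavy indices. In round $r$, mark the workers whose heads contain a light index with $u_a\le q^r$. This covers all light revealing indices. A failure therefore requires a heavy revealing index or $|\mathcal M_r|>P/2$.

Consider the run in which coordinate $j+1$ is always masked, stopped only when $|\mathcal M_r|>P/2$. It agrees with the true run until the first failure. Its lists in round $r$ are measurable with respect to the $\sigma$-field $\mathcal H_{r-1}$ generated by all the variables $\max\{u_a,q^{r-1}\}$.

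Given $\mathcal H_{r-1}$, the $u_a$ are independent, with

$$\Pr(u_a\le q^r)\le q,\qquad\Pr(u_a\le p)\le pq^{1-r}.$$

A heavy revealing index thus occurs with probability at most $2Rpq^{-r}\le2Rq^R$.

The size of $\mathcal M_r$ is at most $\sum_{a\text{ light}}n_a\mathbf 1\{u_a\le q^r\}$. This sum has conditional mean at most $P/8$ and conditional variance at most $P^2/(128R)$. By Chebyshev's inequality, it exceeds $P/2$ with probability at most $1/(18R)$.

Over $R$ rounds, the failure probability is at most $2R^216^{-R}+1/18<1/2$.

(iii) Define $h_0=\max\{6,Sp\}$ and $h_r=2^{10h_{r-1}}$. Let $R$ be the largest $r\ge1$ with $h_r\le P/4$, or zero if there is none. Since $10h\le2^h$ for $h\ge6$, we have $\log^*h_r\le\log^*h_0+2r$. From $P<4h_{R+1}$ we obtain

$$\log^*P\le\log^*(Sp)+2R+6 .$$

If $R\ge1$, then $Sp\le P$, so $Kp\le1$. Also $P\ge2^{60}$ and $R\le\log_2P$.

Let $I$ be the set of revealing indices, and put $X_r=\sum_{a\in I}n_a$ in round $r$. Declare failure if $X_r>h_r$. Otherwise mark every worker whose head meets $I$. In addition, mark each worker independently with probability $1/16$ as a decoy. Let $Q$ be the law of a set of decoys.

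Fix $I$ and a sequence $\mathcal M_1,\dots,\mathcal M_{r-1}$. In a successful round $s$, at most $h_s$ marks are forced by $I$. The conditional probability that the first $r-1$ rounds succeed with these marked sets is therefore at most

$$\prod_{s=1}^{r-1}16^{h_s}Q(\mathcal M_s)\le16^{2h_{r-1}}\prod_{s=1}^{r-1}Q(\mathcal M_s).$$

The right side does not depend on $I$. For each fixed sequence, the lists of round $r$ are fixed. Under the prior law of $I$, Markov's inequality then gives $\Pr(X_r>h_r)\le2Sp/h_r$. Summing over sequences,

$$\Pr(\text{rounds }1,\dots,r-1\text{ succeed and }X_r>h_r)\le16^{2h_{r-1}}\frac{2Sp}{h_r}\le2h_{r-1}4^{-h_{r-1}} .$$

These terms sum to less than $1/4$.

Any other failure requires more than $P/4$ decoys in some round. By Chebyshev's inequality, this has total probability at most $2R/P<1/4$. □

### E. Completion of the Proofs

Recall that $T\ge cL\Delta/\epsilon$ and $p\le1058/B$. Lemma 10 also implies $N\ge1$.

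If $B\le K$, then $1+Kp\le1059K/B$. Lemma 10 with $R=0$ gives $N\ge cTB/K$.

If $B>K$, then $1+Kp\le1059$. Every algorithm satisfies the hypothesis of Lemma 11(i) with $\rho=P$. Using $\ln(16K)\le4\ln(1+K)$ and $\log^*(Sp)\le\log^*(S/B)+C$, we get

$$\frac BS\le C(R_1+1),\qquad\frac{\ln(1+B)}{\ln(1+K)}\le C(R_2+1),\qquad\log^*P-\log^*\frac SB\le C(R_3+1).$$

Lemma 10, applied with the largest of the three values, proves the lower bound in (7).

For Theorem 4, use $R_1+1\ge\max\{1,1/(8\rho Kp)\}$ in (12). Whether or not $Kp\le1$, this gives

$$N\ge\frac{T}{768\rho Kp}\ge c\,\frac{L\Delta\sigma^2}{\rho K\epsilon^2}.\qquad\square$$

## Appendix E. Proof of Propositions 5 and 6

*Proof of Proposition 5.* Let $F(\omega)=\sqrt{1+\omega^2}$ and $\omega_1=1$. Let $g(\omega;\xi)=F'(\omega)+\xi$, with $\xi$ uniform on $\{\pm16\}$.

Pair the workers. In each round, a pair receives counts $(1,3)$ if the second sample of its first worker is $+16$, and $(2,2)$ otherwise. The four completed noise terms of a pair then have a sum of mean $-8$.

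Since $|F'|\le1$, the pair's gradients sum to at most $X$, defined as $4$ plus that noise sum. These variables $X$ are i.i.d. over pairs and rounds, have mean $-4$, and do not depend on $\eta$ or $\gamma$.

By (2), $\omega_t\ge1$ whenever their total over rounds $1,\dots,t-1$ is nonpositive. By the law of large numbers, the probability of this event tends to one. Finally, $F'(\omega)^2\ge1/2$ for $\omega\ge1$. □

*Proof of Proposition 6.* Let $\alpha>0$ be the step size. Let $\epsilon>0$ solve $n\epsilon^2/\sigma^2+\epsilon=2L\Delta$, so that $\epsilon\ge\sqrt{2L\Delta\sigma^2/n}-\sigma^2/(2n)$. Put $a=\min\{\alpha L\sigma^2/2,\epsilon\}$ and $s=\sqrt{\epsilon-a}$.

On $\mathbb R\times\mathbb R^2$, define $F(u,z)=\psi(u)+\frac L2\|z\|^2$, where $\psi(0)=0$ and $\psi'(u)$ is $Lu$ clipped to $[-s,s]$. Start from $u_1=s/L+\alpha sn$ and $\|z_1\|=\sqrt a/L$. The gap is

$$\frac\epsilon{2L}+\alpha n(\epsilon-a)\le\frac\epsilon{2L}+\frac{n\epsilon^2}{2L\sigma^2}=\Delta .$$

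Let the noise have norm $\sigma$ and a uniformly random sign. Let it lie in the $z$-plane, orthogonal to $z$. Then $\psi'(u_k)=s$ for $k\le n$, and

$$\|z_{k+1}\|^2=(1-\alpha L)^2\|z_k\|^2+\alpha^2\sigma^2 .$$

Since $2a\le\alpha L\sigma^2$, induction gives $L^2\|z_k\|^2\ge a$. Hence $\|\nabla F(\omega_k)\|^2\ge s^2+a=\epsilon$. □
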